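# PRIOR SYMMETRY, BOUNDED MEMORY, AND CATEGORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker predicts, one question at a time, whether objects have properties. Pęski (2011) showed that categorization does asymptotically as well as a Bayesian who knows the symmetric prior, but his algorithm retains the whole database. I show that little more than the categories needs to be remembered. Let $n$ be the number of objects and of properties. A randomized rule whose memory per object grows arbitrarily slowly merges with every symmetric prior. It does so along every fixed sequence of distinct questions that supplies on average at least $(\log n)^c$ observations per object, for some $c>4$. Some such condition is necessary: with order $\log n$ observations per object, every rule with $o(\log n)$ bits per object can be held to chance. For relations with three arguments, no power of $\log n$ suffices. Only memory between periods is restricted; computation is free.

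## 1. Introduction

Categories have two uses. A decision maker (DM) who knows that a falcon is a bird can predict its unobserved properties. She can also forget the observations that led her to call it a bird. The saving is real. Among $n$ objects and $n$ properties, recording which pair was observed takes about $\log n$ bits, while attaching a category to an object takes a number of bits independent of $n$.

Pęski (2011) gave a rational foundation for the first use. If the prior is invariant to renaming objects and properties, and the number of observations per object and property diverges, then his categorization algorithm predicts asymptotically as well as the Bayesian. The algorithm keeps a posterior over all assignments to categories, computed from the entire database. He associates the second use with bounded rationality and leaves it aside. This paper asks whether the two uses are compatible.

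There is a reason for doubt. Suppose that customers belong to two taste classes and films to two genres. A DM who has studied two separate markets has sorted each into classes A and B, but A in one market may be B in the other. A single rating that links the markets tells the Bayesian how to align them. A DM who kept only the letters cannot use this news, because she no longer knows who belongs to which market. An unfavorable sequence of questions can create this situation repeatedly.

The main result is that the resulting damage is limited, for every fixed sequence of distinct questions.

> **Argument 1.** With at least $(\log n)^c$ observations per object on average, where $c>4$, a DM can match the Bayesian in every symmetric environment using an arbitrarily slowly growing number of bits per object.

Behind this is a statement that involves no prior (Theorem 1). For any fixed accuracy, a constant number of bits per object is enough to compete with the best categorization of a given size chosen in hindsight.

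The construction has two parts. A vanishing fraction of the objects and properties serve as exemplars. Their categories are learned by a procedure that revises only the two exemplars involved in an observation, so each category changes rarely. Everything else learns by imitation and retains no names.

Two negative results delimit the argument.

> **Argument 2.** Under Pęski's data condition alone, order $\log n$ bits per object are necessary. Up to a constant factor, this is the cost of recording an observation for every object.

> **Argument 3.** If questions involve three features instead of two, a DM with $o(\log n)$ bits per feature can fail even when the number of observations per feature exceeds every power of $\log n$.

I do not locate the exact transition in two dimensions. It lies between order $\log n$ and $(\log n)^{4+o(1)}$ observations per object.

## 2. Related literature

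Fryer and Jackson (2008) and Mohlin (2014) study which coarse categories a DM should use. Hellman and Cover (1970) and Wilson (2014) study learning with finitely many memory states. Here memory is compared with a growing number of objects, and a single rule must work for all symmetric priors.

The closest algorithmic work is Hazan, Kale, and Shalev-Shwartz (2012). They predict entries of a matrix revealed in arbitrary order, using the exponential of a matrix with order $n^2$ entries. I borrow their use of positive semidefinite matrices. Standard methods reduce the memory for a fixed accuracy to $O(n\log n)$ bits (Section 5). To my knowledge, Theorem 1 is the first such guarantee with $O(n)$ bits. Yun, Lelarge, and Proutiere (2015) complete low-rank matrices with linear memory, but their entries are sampled at random and their columns arrive in random order. Liu, Nguyen, Singer, and Woodruff (2026) show that outputting a near-maximum cut of an arbitrary graph after one pass takes order $n\log n$ bits. My DM is never asked for a single categorization that fits the whole history.

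Several tools come from elsewhere. Proposition 1 rests on the multivariate Golden–Thompson inequality of Sutter, Berta, and Tomamichel (2017), which Garg, Lee, Song, and Srivastava (2018) applied to random walks. I know of no earlier use of it to make a learning rule local. Extending a sampled solution group by group is an idea of Goldreich, Goldwasser, and Ron (1998), as is counting the possible solutions on a smaller sample. The lower bounds use the decoding patterns of locally decodable codes: the Hadamard code in two dimensions, and the code of Efremenko (2012) in three.

## 3. Prior symmetry and memory

Objects and properties are numbered by the positive integers, and both are called *features*. An *instance* is a pair $x=(x^1,x^2)$. A state of the world $\theta:\mathbb N^2\to\{0,1\}$ is drawn from a distribution $\omega$. The distribution is *symmetric* if it is invariant under separate permutations of objects and of properties.

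An *instance process* is a deterministic sequence of distinct instances $x_1,x_2,\dots$, unknown to the DM. In period $t$ she sees $x_t$, predicts $l_t\in[0,1]$, and learns $y_t=\theta(x_t)$. Let $n_t$ be the largest number of a feature in $x_1,\dots,x_t$. If features are numbered in order of appearance, $n_t$ is within a factor of two of the number of features seen. I write $\log$ for the binary logarithm.

**Definition 1.** *Let $m\ge1$ be a nondecreasing function. A learning rule has* memory $m$ *if all that it carries out of period $t$ is a binary string of length at most $n_tm(n_t)$. Its prediction depends on the inherited string and on $x_t$. Its new string depends on these and on $y_t$. Both may also depend on $t$, $n_t$, and a read-only random tape independent of $\theta$.*

The Bayesian predicts $l_t^\omega=\omega(y_t=1\mid y_1,\dots,y_{t-1})$. Put

$$\Delta_t=\frac1t\sum_{s\le t}E\,|l_s-l_s^\omega|.$$

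The rule *merges* with $\omega$ if $\Delta_t\to0$. This is the criterion in Theorem 1 of Pęski (2011).

**Definition 2.** *An instance process has* sufficient data *if $t/n_t\to\infty$. It has* abundant data *if, for some $c>4$, we have $t\ge n_t(\log n_t)^c$ for all large $t$.*

Both conditions concern only an average. Features may appear with very different frequencies, in bursts, or in disconnected groups.

A *$k$-theory* is a function $F(x)=\rho(c^1(x^1),c^2(x^2))$, where $c^1,c^2$ take values in $\{1,\dots,k\}$ and $\rho$ takes values in $[0,1]$.

## 4. Categorization

Fix positive integers $k$ and $K$, and let $\delta=1/K$. Write $[z]$ for the point of $[0,1]$ nearest to $z$.

### 4.1. Learning with local revisions

I first ignore memory and construct a procedure that revises only the two features in each observation. Suppose that there are $N$ features in all and that the observations are $(u_j,v_j,y_j)$, $j\le M$. Let $\beta$ be the probability measure on $\mathbb R$ with density $\frac\pi2(1+\cosh\pi\tau)^{-1}$.

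The procedure chooses real symmetric $N\times N$ matrices $H_j$ and forms

$$P_0(\tau)=I,\qquad P_j(\tau)=e^{(1+\mathrm i\tau)H_j/2}\,P_{j-1}(\tau).$$

Let $U_j(u)$ be row $u$ of $P_j$, regarded as a vector in $L^2(\beta;\mathbb C^N)$ with the real part of the usual inner product. Let $X_j$ be the Gram matrix of these vectors. At step $j$, with $(u,v)=(u_j,v_j)$, the prediction is

$$p_j=[\sqrt k\,X_{j-1}(u,v)].$$

Call the step *ordinary* if $X_{j-1}(u,u)+X_{j-1}(v,v)\le4$. With $\eta=\delta/(4\sqrt k)$ and matrix units $E_{uv}$, set

$$H_j=\begin{cases}\eta(y_j-p_j)(E_{uv}+E_{vu})&\text{if the step is ordinary,}\\ -\eta(E_{uu}+E_{vv})&\text{otherwise.}\end{cases}$$

Only the vectors of $u$ and $v$ change. The procedure need not know $N$, since features can be added as new coordinates.

**Proposition 1.** *Let $F$ be a $k$-theory. Put $r_j=(p_j-y_j)^2-(F(u_j,v_j)-y_j)^2$ at ordinary steps, and $r_j=1$ at the others. For every sequence of observations,*

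$$\sum_{j\le M}r_j\le\delta M+\frac{4k}{\delta}N\ln N.$$

The proof is in Appendix A.

The vectors can be rounded to categories. There are a finite set $\mathcal B$ and a symmetric table $\psi:\mathcal B^2\to[0,1]$, depending only on $k$ and $\delta$, and a random map $\Gamma$ from vectors to $\mathcal B$, such that

$$E\,\bigl|\psi(\Gamma a,\Gamma a')-[\sqrt k\langle a,a'\rangle]\bigr|\le\delta\quad\text{whenever }\|a\|,\|a'\|\le2.\tag{4.1}$$

This is the usual Gaussian projection. Take $J$ independent standard Gaussian linear functionals $g_1,\dots,g_J$, defined on the countably many vectors that can arise. The average of $g_i(a)g_i(a')$ has mean $\langle a,a'\rangle$ and variance at most $32/J$. Choose $J$ large, and let $\Gamma a$ list the values $g_i(a)$, truncated at a high level and rounded to a fine grid.

### 4.2. Categorization algorithm

Suppose that there are $n$ objects and $n$ properties, with $n$ large. Put $L=\ln n$, $\lambda=(\ln L)^2$, and

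$$f=\frac1{\lambda^2L^2},\qquad \gamma=\frac1{\lambda^3L},\qquad D=\lceil\lambda^7L^4\rceil,\qquad q=\frac{\lambda L}{fD},\qquad h=\lceil K^2\ln|\mathcal B|\rceil.$$

Time is divided into *epochs* of $T_0=nD$ periods, and the DM starts afresh in each epoch. All random draws below are independent.

*Lives.* Every feature begins a new life at the start of the epoch. After each observation, each of its two features begins a new life with probability $1/D$. A new life is treated as a new feature.

*Roles.* At birth, a life draws a *cohort* uniformly from $\{1,\dots,K\}$. It becomes an *exemplar* with probability $f$. For each $i\le K$, an exemplar becomes a *guide for cohort $i$* with probability $\gamma$.

*The store.* An observation involving two exemplars is stored with probability $q$. The procedure of Section 4.1 is run on the stored observations. The *model category* of exemplar $u$ is $b^*(u)=\Gamma U(u)$. The vectors are not remembered; they are determined by the store.

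*Imitation.* Every life $u$, exemplar or not, has a *working category* $b(u)\in\mathcal B$. Suppose that $u$ belongs to cohort $i$ and is observed together with a guide $v$ for cohort $i$. Then $u$ takes a *note* $(b',y)$. Here $y$ is the outcome, and $b'$ is $b(v)$ if the cohort of $v$ is lower than $i$, and $b^*(v)$ otherwise. Both categories are read at the start of the period. The note charges the loss $(\psi(b,b')-y)^2$ to each $b\in\mathcal B$.

At birth and after each note, $u$ draws its working category by exponential weights on these losses. It erases its notes after every $h$ of them. In a run of $h$ notes, its expected loss exceeds that of any fixed category by at most $\sqrt{(h/2)\ln|\mathcal B|}\le\delta h$ (Cesa-Bianchi and Lugosi (2006), Theorem 2.2).

*Prediction.* For the instance $(u,v)$, the DM predicts $\psi(b(u),b(v))$.

Roles, notes, and the working category take a constant number of bits per feature. Only the store, which includes the list of exemplars, contains names. If it is about to exceed $n/\sqrt\lambda$ bits, the DM freezes all categories until the epoch ends.

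### 4.3. Optimality of categorization

**Theorem 1.** *For every $k$ and $\varepsilon>0$ there are $K$, $C$, and $n_0$ with the following property. For $n\ge n_0$, the algorithm uses at most $Cn$ bits. For every fixed sequence of distinct instances $x_1,\dots,x_T\in\{1,\dots,n\}^2$, every fixed sequence of outcomes, and every $k$-theory $F$,*

$$E\sum_{t\le T}(l_t-y_t)^2\le\sum_{t\le T}(F(x_t)-y_t)^2+\varepsilon T+n(\log n)^{4+\varepsilon}.$$

The proof, in Appendix B, has three steps. Model categories predict well among exemplars. They change rarely enough to be imitated, so working categories also predict well among exemplars. Finally, the guides transmit too little information for the working categories to be tailored to the exemplars, so these categories predict well overall.

**Theorem 2.** *There is a learning rule with memory $m$ that merges with every symmetric distribution along every instance process with abundant data if and only if $m(n)\to\infty$.*

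The proof is in Appendix C. The rule knows neither the distribution nor the instance process. Each prediction is read from a table at the current categories of the two features, and the number of categories may grow as slowly as desired.

## 5. When the categories are not enough

Consider the *parity distribution*. Each feature has an independent fair bit $\sigma$, and $\theta(x)=\sigma(x^1)+\sigma(x^2)$ modulo 2. This is Example 6 of Pęski (2011), with two types of customers and two types of films.

**Theorem 3.** *There is $c>0$ with the following property. For every rule with memory $m(n)=o(\log n)$, there is an instance process with $t\ge c\,n_t\log n_t$ for all large $t$, along which $\limsup\Delta_t\ge1/2$ under the parity distribution.*

The proof is in Appendix D. The process has sufficient data. The Bayesian is eventually right in almost all periods, while the rule's average error returns to that of a coin toss.

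The memory bound is nearly sharp: under sufficient data, any $m$ with $m(n)/\log n\to\infty$ permits merging. Use the stages of Appendix C. Cut stage $n$ into blocks of $a_nn$ periods, where $a_n\to\infty$ slowly enough that a whole block fits in memory. Within a block, use the exponentially weighted average over all $k$ and all $k$-theories with values in multiples of $1/k$, dividing prior weight $2^{-k}$ equally among the $k$-theories. For each fixed $k$, the excess squared loss is $O(n)$ per block (Cesa-Bianchi and Lugosi (2006), Section 3.3). The total is $o(t)+O(n_t)$, and the argument of Appendix C applies.

## 6. Extensions

*Three dimensions.* Suppose that an instance has three features, such as a customer, a film, and an occasion. Define the parity distribution by the sum of three bits. A DM with unrestricted memory learns it whenever $t/n_t\to\infty$.

**Theorem 4.** *In three dimensions, for every rule with memory $m(n)=o(\log n)$, there is an instance process along which $t/(n_t(\log n_t)^c)\to\infty$ for every $c$, and $\limsup\Delta_t\ge1/2$ under the parity distribution.*

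Thus Theorems 1 and 2 fail in three dimensions, whatever constant replaces the exponent 4. The proof is in Appendix D.

*Randomization.* The tape can be replaced by $O(\log n)$ stored random bits per epoch, by the argument of Newman (1991). An epoch has at most $(2n^2)^{T_0}$ possible data sequences. Hoeffding's inequality gives a list of $O(\delta^{-2}T_0\log n)$ tapes whose average loss is within $\delta T_0$ of the expected loss on all these sequences. The DM draws a tape from the list and remembers its index.

*Open questions.* Besides the exact exponent, I do not know whether the store of exemplars can be eliminated. The results also make no claim about running time, or about instances chosen in response to the DM's predictions.

## Appendix A. Proof of Proposition 1

Corollary 3.3 of Sutter, Berta, and Tomamichel (2017) states that, for Hermitian matrices $A_j$ and every Schatten norm with $p\ge1$,

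$$\ln\Bigl\|\exp\sum_jA_j\Bigr\|_p\le\int\ln\Bigl\|\prod_je^{(1+\mathrm i\tau)A_j}\Bigr\|_p\,d\beta(\tau).$$

Take $p=2$ and $A_j=H_j/2$, and put $H=\sum_jH_j$. Jensen's inequality gives $\operatorname{tr}e^H\le\operatorname{tr}X_M$. Since $e^{(1-\mathrm i\tau)H_j/2}e^{(1+\mathrm i\tau)H_j/2}=e^{H_j}$, we also have $\operatorname{tr}X_j=\operatorname{tr}(e^{H_j}X_{j-1})$. Hence

$$\operatorname{tr}e^H\le N+\sum_j\operatorname{tr}\bigl((e^{H_j}-I)X_{j-1}\bigr).$$

Represent $F$ by giving object $u$ the basis vector $e_{c^1(u)}\in\mathbb R^k$ and property $v$ the vector $\rho(\cdot,c^2(v))/\sqrt k$. These have norm at most 1. Let $X^*$ be their Gram matrix, with the diagonal raised to 1. Then $X^*$ is positive semidefinite with trace $N$, and $\sqrt kX^*(u,v)=F(u,v)$.

If $\mu$ is the largest eigenvalue of $H$, then

$$\operatorname{tr}(HX^*)\le N\mu\le e^\mu+N\ln N-N\le\operatorname{tr}e^H+N\ln N-N.$$

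Therefore the numbers $d_j=\operatorname{tr}(H_jX^*)-\operatorname{tr}((e^{H_j}-I)X_{j-1})$ satisfy

$$\sum_jd_j\le N\ln N.\tag{A.1}$$

Consider an ordinary step. Drop the index $j$, abbreviate $F(u,v)$ to $F$, and put $z=\sqrt kX_{j-1}(u,v)$. From $e^{H_j}-I\preceq H_j+H_j^2$,

$$d\ge\frac{2\eta}{\sqrt k}(y-p)(F-z)-4\eta^2.$$

Because $p$ is the projection of $z$ onto $[0,1]$, we have $(y-p)(p-z)\ge0$. Thus

$$2(y-p)(F-z)\ge2(y-p)(F-p)\ge r,$$

and $d\ge\eta r/\sqrt k-4\eta^2$.

At any other step, $d\ge-2\eta+4(1-e^{-\eta})\ge2\eta-4\eta^2$, so the same bound holds with $r=1$. Summing, using (A.1), and substituting $\eta$ proves the proposition. □

## Appendix B. Proof of Theorem 1

Fix $F$ and the data of one complete epoch, and let $\Phi\le T_0$ be the loss of $F$ in that epoch. Asymptotic notation refers to $n\to\infty$ with $k,K$ fixed. It is uniform in the data and in $F$.

Let $S$ be the set of exemplars and $M$ the number of stored observations. The expected number of lives is $2n+2T_0/D=4n$, so

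$$E|S|=4fn,\qquad EM=qf^2T_0=\lambda Lfn.\tag{B.1}$$

Also $|S|\le2n+2T_0\le n^2$. The store takes $O((|S|+M)L)$ bits, with expectation $O(n/\lambda)$. It therefore reaches its cap with probability $o(1)$. At a cost of $o(T_0)$, I analyze the algorithm without the cap.

Call a period *internal* if both its lives are exemplars. Each period is internal with probability $f^2$. For $0\le i\le K$ and $u\in S$, let $b^i(u)$ be the working category of $u$ if its cohort is at most $i$, and its model category otherwise. Define

$$A_i=\sum_{t\text{ internal}}\bigl(\psi(b_t^i(u_t),b_t^i(v_t))-y_t\bigr)^2,$$

where $u_t,v_t$ are the lives observed in period $t$. Thus $A_0$ uses model categories and $A_K$ uses working categories.

**Lemma 1.** $EA_0\le f^2\bigl(\Phi+(3\delta+o(1))T_0\bigr)$.

*Proof.* In every internal period, define $r_t$ as in Proposition 1, using the current vectors. The decision to store the observation is independent of $r_t$. Hence

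$$q\,E\sum_{t\text{ internal}}r_t=E\sum_{t\text{ stored}}r_t\le\delta EM+\frac{8kL}{\delta}E|S|.$$

By (B.1), the right side is $(\delta+O(1/\lambda))qf^2T_0$.

The vectors do not depend on $\Gamma$. In an ordinary period, (4.1) shows that rounding adds at most $2\delta$ to the expected loss. In any other period, the excess loss over $F$ is at most $1=r_t$. Finally, the expected loss of $F$ in internal periods is $f^2\Phi$. □

**Lemma 2.** $EA_K\le EA_0+(5\delta+o(1))f^2T_0$.

*Proof.* Let $u$ be an exemplar in cohort $i$. In an internal period $t$ in which $u$ meets $v$, put

$$e_t(u)=\bigl(\psi(b_t(u),b_t^{i-1}(v))-y_t\bigr)^2-\bigl(\psi(b_t^*(u),b_t^{i-1}(v))-y_t\bigr)^2.$$

Let $R(u)$ be the sum of these terms. A period with exactly one life $u$ in cohort $i$ contributes $e_t(u)$ to $A_i-A_{i-1}$. A period with both lives in cohort $i$ contributes at most 1, while its two terms $e_t$ sum to at least $-2$. Two lives share a cohort with probability $\delta$. Consequently,

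$$EA_K-EA_0\le E\sum_{u\in S}R(u)+3\delta f^2T_0.\tag{B.2}$$

Fix $i$. Condition on the lives, their cohorts, $S$, the storage decisions, and $\Gamma$. Condition also on the guides for cohorts below $i$ and on the random numbers those cohorts use to draw categories. This fixes $b_t^*$ and $b_t^{i-1}$ in all periods.

Let $u\in S$ belong to cohort $i$. Its partners are distinct, since no instance repeats. So its internal periods produce notes independently, each with probability $\gamma$. The category recorded in a note is exactly $b_t^{i-1}(v)$. Moreover, $b_t(u)$ depends only on earlier notes and on the random numbers of $u$. It follows that

$$\gamma\,ER(u)=E\sum_{t:\ u\text{ takes a note}}e_t(u).$$

Now condition on the guides for cohort $i$ as well, and divide the notes of $u$ into runs of length $h$. A complete run during which $b^*(u)$ is constant contributes at most $\delta h$ in expectation. Any other run contributes at most $h$. There is at most one incomplete run, and each change of $b^*(u)$ spoils at most one run.

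By locality, all the model categories together change at most $2M$ times. Exemplars take $2\gamma f^2T_0$ notes in expectation. Therefore

$$E\sum_{u\in S}R(u)\le2\delta f^2T_0+\frac h\gamma E(|S|+2M).$$

The last term is $O(\lambda Lfn/\gamma)=O(f^2T_0/\lambda)$. Combine this with (B.2). □

**Lemma 3.** *The algorithm's expected loss in the epoch is at most $(1+o(1))f^{-2}EA_K+(2\delta+o(1))T_0$.*

*Proof.* Call a period *regular* if neither of its lives is a guide and each has appeared fewer than $KD$ times before. A given life in a given period has appeared at least $KD$ times before with probability at most $e^{-K}\le\delta/2$. It is a guide with probability at most $K\gamma f$. The expected number of irregular periods is thus at most $(\delta+o(1))T_0$.

The *script* is the list of the model categories of all guides, in all periods in which they appear. Given the lives and the guides, it is specified by a set of triples (period, side, category), one for each first appearance of a guide and one for each later change.

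Given $S$, the model categories do not depend on the choice of guides. So the expected number of triples is at most

$$K\gamma\,E(|S|+2M)=O(fn/\lambda^2).$$

Call a script *short* if it has at most $s_0=fn/\lambda$ triples. The actual script is short with probability $1-o(1)$. The number of short scripts is at most

$$\bigl(2eT_0|\mathcal B|/s_0\bigr)^{s_0}=\exp(O(s_0\ln L))=\exp(o(fn)).\tag{B.3}$$

Condition on the lives, their cohorts, the guides for every cohort, and all random numbers used to draw working categories. This fixes the regular periods and has two further consequences.

First, the lives that are not guides are exemplars independently, with probability

$$f'=\frac{f(1-\gamma)^K}{1-f+f(1-\gamma)^K}\in[(1-K\gamma)f,\ f].$$

Second, the script determines every working category. Indeed, a life's notes involve only the script and the working categories of lower cohorts, and they do not depend on whether that life is an exemplar. Each possible script therefore determines losses $\ell_t\in[0,1]$ in all periods. These losses take at most $2|\mathcal B|^2$ values.

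Fix a short script and a level $a\in[0,1)$. Consider the regular periods with $\ell_t>a$, and let $Z$ count those that are internal. Janson's inequality (Janson, Łuczak, and Ruciński (2000), Theorem 2.14) gives

$$\Pr(Z\le EZ-z)\le\exp(-z^2/(2V)).$$

Here $V$ is the sum, over ordered pairs of these periods that share a life, including equal pairs, of the probability that both are internal. Distinct periods share at most one life, and a life has at most $KD$ regular periods. Hence

$$V\le T_0(f^2+2KDf^3)\le3KDT_0f^3.$$

For $z=\delta f^2T_0$, the probability is at most $\exp(-\delta^3fn/6)$.

By (B.3), with probability $1-o(1)$ no such deviation occurs for any short script and any of its finitely many level sets. Integrate over $a$ and take the actual script. With probability $1-o(1)$,

$$A_K\ge(f')^2\sum_{t\text{ regular}}\ell_t-\delta f^2T_0.$$

On the remaining event, the loss is at most $T_0$. Taking expectations and adding the irregular periods proves the lemma. □

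The three lemmas bound the expected loss in a complete epoch by $\Phi+(10\delta+o(1))T_0$. Choose $K\ge11/\varepsilon$. An incomplete last epoch costs at most $T_0$, which is below $n(\log n)^{4+\varepsilon}$ for large $n$. Summing over epochs proves Theorem 1. □

## Appendix C. Proof of Theorem 2

*Sufficiency.* For $n$ a power of two, let *stage $n$* consist of the periods with $n/2<n_t\le n$. It has at most $n^2$ periods. In stage $n$, run the algorithm with $k=k_n$ and $\varepsilon=1/k_n$. Let $k_n\to\infty$ so slowly that Theorem 1 applies and at most $(n/2)m(n/2)$ bits are used. In the finitely many stages where this is impossible, predict $1/2$.

Fix $k$ and sum Theorem 1 over the stages. For every sequence of outcomes, the expected excess loss up to period $t$ over any $k$-theory is at most

$$o(t)+n_t(\log n_t)^{4+o(1)}=o(t).\tag{C.1}$$

The bound is uniform in the outcomes and the theory, and the equality uses abundant data.

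By the Aldous–Hoover theorem (Kallenberg (2005), Corollary 7.23), a symmetric $\omega$ has the following representation. There are independent uniform variables $\xi^\varnothing,\xi^1(u),\xi^2(v)$ and a measurable $w:[0,1]^3\to[0,1]$ such that, given $\xi$, the outcomes are independent with means

$$W_t=w\bigl(\xi^\varnothing,\xi^1(x_t^1),\xi^2(x_t^2)\bigr).$$

Choose $w^k\to w$ in $L^2$, where $w^k$ takes values in multiples of $1/k$ and is constant on the cells of a $k\times k$ grid in its last two arguments. Given $\xi$, it defines a $k$-theory.

If $p_t$ depends only on $\xi$, past outcomes, and the tape, then

$$E(p_t-y_t)^2=E(p_t-W_t)^2+E(W_t-y_t)^2.$$

Apply this to the rule and to the theory. By (C.1),

$$\limsup_t\frac1t\sum_{s\le t}E(l_s-W_s)^2\le\|w^k-w\|_2^2.$$

Since $k$ is arbitrary, the left side is zero. Finally, $l_s^\omega$ is the conditional mean of $W_s$ given past outcomes and the tape. Hence $E(l_s-l_s^\omega)^2\le E(l_s-W_s)^2$, and $\Delta_t\to0$.

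*Necessity.* Suppose that $m\le\bar m$, and fix $k\ge2\bar m$. Give each object $k$ independent fair bits. Let each property select one of the $k$ positions uniformly, and let the outcome be the object's bit in that position. For $n=1,2,\dots$, present $(1,n),\dots,(n-1,n)$ and then $(n,1),\dots,(n,n)$. This process has abundant data.

Fix the tape. Before property $n$ appears, the DM's string has entropy at most $\bar mn$. The $k$ possible columns of outcomes for objects $1,\dots,n-1$ are independent, and property $n$ selects among them independently of the string and the bits. So, given the string, the selected column has entropy at least $n-1-\bar mn/k\ge n/2-1$. By the chain rule and Fano's inequality, the average of $E|l_t-y_t|$ stays bounded away from zero.

The first $t$ outcomes have total entropy at most $n_t(k+\log k)=o(t)$. Hence the average of $E|l_t^\omega-y_t|$ tends to zero, and the rule does not merge. □

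## Appendix D. Proofs of Theorems 3 and 4

Let $r\in\{2,3\}$ be the number of dimensions. A *scheme* of size $s$ with $J$ rounds has $s$ features in each dimension and sets of instances $\mathcal M_1,\dots,\mathcal M_J$. Each $\mathcal M_i$ uses every feature exactly once. For each $i$, there must be a random assignment of bits to features, called a *flip*, whose sum modulo 2 is zero on every instance of $\mathcal M_1,\dots,\mathcal M_{i-1}$ and is a fair bit on every instance of $\mathcal M_i$. In particular, the sets $\mathcal M_i$ are disjoint.

### D.1. Two schemes

For $r=2$, let the features in each dimension be $\{0,1\}^J$, and let $\mathcal M_i$ consist of the pairs $(z,z+e_i)$. The flip gives feature $z$ the bit $\alpha z_i$, where $\alpha$ is a fair bit. This is a scheme with $J=\log s$.

For $r=3$, I use two facts from Efremenko (2012), the second of which rests on Grolmusz (2000). Let $\Sigma=\{1,147,365\}\subset\mathbb Z_{511}$.

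1. There are a generator $g$ of $\mathbb F_{512}^*$ and a polynomial $Q(z)=\sum_{j=1}^3a_jz^{b_j}$ over $\mathbb F_{512}$ such that $Q(1)=1$ and $Q(g^a)=0$ for $a\in\Sigma$.
2. For some $c>0$ and all large $d$, there are $J\ge\exp(c(\ln d)^2/\ln\ln d)$ vectors $u_i\in\mathbb Z_{511}^d$ with $\langle u_i,u_i\rangle=0$ and $\langle u_i,u_{i'}\rangle\in\Sigma$ for $i\ne i'$.

Let the features in each dimension be $\mathbb Z_{511}^d$, and let $\mathcal M_i$ consist of the triples $(z+b_ju_i)_{j\le3}$. The $i$th flip gives feature $z$ of dimension $j$ the bit $\operatorname{Tr}(\alpha a_jg^{\langle u_i,z\rangle})$. Here $\alpha$ is uniform in $\mathbb F_{512}$, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. On a triple of $\mathcal M_{i'}$, the sum is

$$\operatorname{Tr}\bigl(\alpha\,g^{\langle u_i,z\rangle}Q(g^{\langle u_i,u_{i'}\rangle})\bigr).$$

This is zero for $i'\ne i$ and a fair bit for $i'=i$. Since $s=511^d$, the number of rounds eventually exceeds every power of $\log s$.

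### D.2. Hidden copies

Take $s$ disjoint copies of a scheme, so that there are $n=s^2$ features in each dimension. Name the features of each dimension by a uniformly random bijection. In round $i$, present the instances of $\mathcal M_i$ from all copies, in uniformly random order.

**Lemma 4.** *Suppose that the DM's string at the start of a round takes at most $2^{\bar mn}$ values. Under the parity distribution, the average of $E|l_t-y_t|$ over the round is at least*

$$\frac12-\frac12\sqrt{\frac{\bar m+3}{\log s}}.$$

*Proof.* Fix the tape. Generate the true bits by drawing independent fair bits $\hat\sigma$, indexed by names, and adding an independent flip for the present round in each copy. The true bits are then uniform and independent of the instances, as required. Earlier outcomes do not depend on the flips. So the flips are independent of the names, the orders, $\hat\sigma$, and the DM's initial string taken together.

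Let the $t$th instance of the round be element $\mu_t$ of $\mathcal M_i$ in copy $c_t$. Let $\mathcal F_t$ consist of the initial string, $\hat\sigma$, all the named instances of the round, all of $\mu_1,\dots,\mu_n$, and $c_1,\dots,c_{t-1}$. Let $\nu_t$ be the law of $c_t$ given $\mathcal F_t$.

Each feature occurs once in the round, so the list of names is independent of the order of presentation. Given the $\mu_t$, there are $(s!)^s$ equally likely sequences $(c_t)$. The string reduces their entropy by at most $\bar mn$. Writing $\mathsf H$ for entropy,

$$\frac1n\sum_tE\,\mathsf H(\nu_t)\ge\log s-\log e-\bar m.$$

Since $\mathsf H(\nu)\le1+(1-\max_c\nu(c))\log s$, it follows that

$$\frac1n\sum_tE\max_c\nu_t(c)\le\frac{\bar m+3}{\log s}.\tag{D.1}$$

Up to a sign determined by $\mathcal F_t$, the variable $(-1)^{y_t}$ equals $\chi_{c_t}(\mu_t)$, where $\chi_c(\mu)$ is the sign contributed by the flip in copy $c$. For fixed $\mu$, these signs are fair and independent across $c$.

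Condition on $\mathcal F_t$ and all the flips. This determines the earlier outcomes of the round, and hence $l_t$. The conditional mean of $(-1)^{y_t}$ has absolute value

$$B_t=\Bigl|\sum_c\nu_t(c)\chi_c(\mu_t)\Bigr|.$$

Thus $E|l_t-y_t|\ge(1-EB_t)/2$. Moreover,

$$EB_t^2=E\sum_c\nu_t(c)^2\le E\max_c\nu_t(c).$$

Now apply (D.1) and Jensen's inequality. □

### D.3. Conclusion

Run the construction in successive stages, each on the next $n=s^2$ unused names in every dimension. For $r=2$, let $s$ run through the powers of 2. For $r=3$, let it run through the large powers of 511.

Within a stage, $n_t\le2n$, and consecutive stages have a constant ratio of sizes. The preceding stage alone therefore gives $t\ge c\,n_t\log n_t$ when $r=2$. When $r=3$, it gives $t/(n_t(\log n_t)^c)\to\infty$ for every $c$. These bounds hold for every realization of the names and orders.

Lemma 4 applies with $\bar m=2m(2n)+1=o(\log s)$. Hence, averaged over the random instance process, $t^{-1}\sum_{t'\le t}E|l_{t'}-y_{t'}|\ge1/2-o(1)$ at the ends of the stages.

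For the Bayesian, each outcome is either determined by earlier ones or is a fair bit. The latter happens only when the rank of the observed linear equations increases, so it happens at most $rn_t=o(t)$ times. Thus the average of $\Delta_t$ over instance processes is at least $1/2-o(1)$ at the ends of the stages. Since $\Delta_t\le1$, the reverse Fatou lemma gives an instance process with $\limsup\Delta_t\ge1/2$. This proves both theorems. □
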